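Claude

*Autonomous unpublished manuscript*

Article

# The Longest Candle: A Short Proof of the k-Means++ Guarantee for ρ-Metrics

**Abstract:** Statman, Rozenberg and Feldman proved that k-means++ is an $O(\rho^2\log k)$-approximation for every distance function that satisfies the triangle inequality up to a factor $\rho$. We give a short, self-contained proof of their theorem, with a slightly better bound and with no potential function. Every optimal cluster gets a candle of random length that burns at a speed equal to the cluster's current cost. The analysis rests on one observation: the speed of the longest candle never increases. The logarithm is the expected initial length of that candle.

**Keywords:** Clustering, Approximation, Exponential race, Outliers

---

## 1. Introduction

We recall the theorem, its known proofs, and its connection to outliers.

### 1.1. Clustering and seeding

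The k-means++ algorithm [1] (see also [2]) selects $k$ centers one at a time, each with probability proportional to its current cost. Arthur and Vassilvitskii [1] showed that this is an $O(\log k)$-approximation in expectation. The main theorem of Statman, Rozenberg and Feldman [3, Theorem 13] extends the guarantee to weighted points in any $\rho$-metric: with probability at least $1-\delta$, the approximation factor is at most $8\rho^2(1+\ln k)/\delta^2$.

### 1.2. Earlier proofs

Call an optimal cluster *covered* if it contains a chosen center, and call a round *wasted* if its center falls in a cluster that was already covered. The known proofs have two parts.

The first part bounds the cost of the covered clusters. In [1,3], one lemma treats a center that is sampled by weight, and a second lemma reduces sampling by cost to the first. Makarychev, Reddy and Shan [4] sharpened the Euclidean constant by considering pairs of points.

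The second part bounds the cost of the clusters that remain uncovered. In [1,3], this is an induction whose hypothesis involves both the number of remaining rounds and the number of uncovered clusters. The simplest earlier proof that we know is Dasgupta's [5]. It uses a potential function: the number of wasted rounds times the average cost of an uncovered cluster. The expected change of the potential is estimated separately for wasted rounds and for other rounds, the latter by the Cauchy–Schwarz inequality. A count of the uncovered clusters then turns these estimates into a harmonic sum. The recent sharp analyses of Reddy [6] and of Kaplan and Naori [7] refine this argument.

### 1.3. Clustering with outliers

The class of $\rho$-metrics includes truncated costs such as $\min\{\mathrm{dist}^2,c\}$, which limit the influence of outliers; see also [8]. The theorem is used in [3] for a second notion of robustness as well, where the $m$ farthest points are left out of the cost.

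## 2. Our contribution

We prove the theorem of [3] in full generality, with the smaller factor $4\rho^2(2+\ln k)/\delta$; see Theorem 7. Both parts of the usual proof are simplified.

(i) For the covered clusters, we sum a single pointwise inequality (Lemma 2). There is no lemma on sampling by weight, and no separate treatment of the first center.

(ii) For the uncovered clusters, we follow one quantity that is monotone in every run of the algorithm (Lemma 5). This removes the potential function, the two-case estimate of its change, the Cauchy–Schwarz step and the harmonic sum. The only tool that we add is the exponential distribution. Each of the three facts that we need about it is a one-line integral, given below.

### 2.1. The longest candle

Give every optimal cluster a candle of exponentially distributed length, burning at a speed equal to the cluster's cost. The cluster gets its first center when its candle burns out.

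At the end, there is one uncovered cluster for each wasted round, and the longest candle belongs to a uniformly random one of them. A candle can lose the lead only to a slower candle. So we can pay for the uncovered clusters by charging each wasted round the current speed of the longest candle. Wasted rounds occur at a rate equal to the covered cost, and speed integrates to length. In expectation, the total charge is therefore at most the covered cost times the largest initial length, which is about $\ln k$.

Several ingredients are borrowed. Covered clusters come from [1]. Charging the wasted rounds is the idea of [5] (see also its account in [7]), and the longest candle is a random counterpart of the average that is used there. An exponential race was used in [4] to implement k-means++ in parallel, and exponential clocks describe an extremal input in [6]. The first step of Lemma 2 is a variant of the inequality for pairs in [4]. To our knowledge, the analysis by the longest candle is new.

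## 3. Triangular Calculus

This section contains all the geometry that the main theorem needs.

**Definition 1** ($\rho$-metric [3]). *Let $\rho\ge1$, let $P$ be a set of $n$ points, and let $f:P^2\to[0,\infty)$ be symmetric with $f(p,p)=0$. Then $(P,f)$ is a $\rho$-metric if, for all $p,q,x\in P$,*

$$f(q,x)\le\rho\big(f(q,p)+f(p,x)\big).\tag{1}$$

For a non-empty $X\subseteq P$, let $f(p,X)=\min_{x\in X}f(p,x)$. Let $f(p,\emptyset)$ be the constant $1+\max f$. For every $X\subseteq P$, empty or not, we then have $f(q,X\cup\{x\})=\min\{f(q,X),f(q,x)\}$ and

$$f(x,X)\le\rho\big(f(x,q)+f(q,X)\big).\tag{2}$$

Indeed, (2) is trivial for $X=\emptyset$, and otherwise it is (1) applied to the point of $X$ that is closest to $q$.

**Lemma 2.** *For every $X\subseteq P$ and $x,q,c\in P$,*

$$f(x,X)\,f(q,X\cup\{x\})\le2\rho^2\big(f(x,X)f(q,c)+f(q,X)f(x,c)\big).$$

**Proof.** Put $r=f(x,q)$. The left side is at most $f(x,X)\,r$. By (2), it is also at most

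$$\rho\big(r+f(q,X)\big)\min\{r,f(q,X)\}\le2\rho f(q,X)\,r.$$

Hence it is at most $2\rho\min\{f(x,X),f(q,X)\}\,r$. Now substitute $r\le\rho\big(f(q,c)+f(x,c)\big)$. □

Fix weights $w:P\to(0,\infty)$. The *cost* of $Q\subseteq P$ is $f(Q,X)=\sum_{q\in Q}w(q)f(q,X)$. If it is positive, to *sample from $Q$ given $X$* is to pick $x\in Q$ with probability $w(x)f(x,X)/f(Q,X)$.

**Corollary 3.** *If $x$ is sampled from $Q$ given $X$, then for every $c\in P$,*

$$E\big[f(Q,X\cup\{x\})\big]\le4\rho^2f(Q,\{c\}).$$

**Proof.** Multiply Lemma 2 by $w(x)w(q)/f(Q,X)$ and sum over $x,q\in Q$. □

## 4. k-Means++ for ρ-metric

Let $f^*(P,k)$ be the minimum of $f(P,X)$ over the sets $X\subseteq P$ of at most $k$ points.

> **Algorithm 1:** KMEANS++$(P,w,f,k)$; see Theorem 7.
>
> **Input:** A $\rho$-metric $(P,f)$, weights $w$, and an integer $1\le k\le n$.
>
> **Output:** A set $Y\subseteq P$ of $k$ centers.
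>
> 1. $Y:=\emptyset$.
> 2. While $|Y|<k$ and $f(P,Y)>0$, sample a point from $P$ given $Y$ and add it to $Y$.
> 3. Return $Y$, padded arbitrarily to $k$ points if its cost reached zero earlier.

The first center is sampled by weight, whatever positive constant is used for $f(p,\emptyset)$, so this is the algorithm of [3]. Every sampled point has positive cost and is therefore new. Padding does not change the cost, and we ignore it.

Fix optimal centers $c_1,\dots,c_k$ and a partition of $P$ into clusters $P_1,\dots,P_k$ such that $\sum_if(P_i,\{c_i\})=f^*(P,k)$. The cluster $P_i$ is *covered* if it meets the current set $Y$. Let $h$ denote the current total cost of the covered clusters.

**The race.** For the analysis, we run Line 2 in continuous time. Give each cluster $P_i$ a candle of length $L_i$, where $L_1,\dots,L_k$ are independent standard exponentials, i.e., $\Pr(L_i>z)=e^{-z}$. Each round is as follows.

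- The candle of every uncovered cluster $P_i$ burns at speed $f(P_i,Y)$.
- The union of the covered clusters gets a fresh *spare* candle, of independent standard exponential length, which burns at speed $h$.
- When one of these candles burns out, we sample a point from its set given $Y$, using fresh randomness, and add it to $Y$. The spare is discarded, and the other candles keep their remaining lengths.

A round is *wasted* if it is ended by the spare. The race stops under the same condition as Line 2, at a time that we denote by $\tau$.

The first lemma is the standard memoryless property.

**Lemma 4.** *The centers of the race are distributed as in Algorithm 1. After each round, conditioned on the centers chosen so far, the remaining lengths of the uncovered clusters' candles are independent standard exponentials.*

**Proof.** Suppose that a round starts with independent standard exponential lengths, as the first round does. Let $a_j$ be the speeds, including that of the spare. The probability that candle $i$ burns out first, while every other candle $j$ retains a length greater than $z_j\geq 0$, is

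$$\int_0^\infty a_ie^{-a_is}\prod_{j\ne i}e^{-a_js-z_j}\,ds=\frac{a_i}{\sum_ja_j}\prod_{j\ne i}e^{-z_j}.$$

So a set is chosen in proportion to its cost, and sampling from it amounts to sampling from $P$. Whichever point is chosen, the remaining lengths are again independent standard exponentials. □

The next lemma is the key observation. Let $\ell(s)$ be the largest length at time $s$ among the $k$ cluster candles, where a burnt-out candle has length and speed $0$. Spares are not counted. Let $v(s)=-\ell'(s)$ be the speed of the longest candle, with the derivative taken from the left.

**Lemma 5** (The longest candle). *In every run, $v$ is non-increasing and $\int_0^\tau v(s)\,ds\le\ell(0)$.*

**Proof.** Adding centers never increases a cost, so each candle can only slow down. Its length is thus a convex, piecewise linear function of time, and so is the maximum $\ell$. Hence $v$ is non-increasing. The integral equals $\ell(0)-\ell(\tau)$. □

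Let $b_i$ be the cost of $P_i$ just after it becomes covered, or $0$ if this never happens. Put $b=\sum_ib_i$, so that $h\le b$ at all times. Let $U$ be the final total cost of the uncovered clusters.

**Lemma 6.** $E[U]\le E[b\,\ell(0)]$.

**Proof.** Let $W$ be the number of wasted rounds. Condition on the sequence of centers, which determines $U$ and $W$. If $U>0$, then there were $k$ rounds, so exactly $W$ clusters are uncovered. By Lemma 4, the longest candle belongs to a uniformly random one of them. The final cost of this cluster has mean $U/W$ and is at most $v(\tau)$. Hence $E[U]\le E[W\,v(\tau)]$.

Charge $v(s)$ to each wasted round, where $s$ is the time at which it ends. By Lemma 5, the charges add up to at least $W\,v(\tau)$.

Now fix a round, condition on $L_1,\dots,L_k$ and on all the earlier rounds, and measure time from the start of this round. This determines $h$, the time $T\le\infty$ at which the next cluster candle would burn out, and the values that $v$ would take until then. The spare burns out at a time $\xi$ with $\Pr(\xi>s)=e^{-hs}$, and the round lasts for time $\min\{\xi,T\}$. Its expected charge is therefore

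$$\int_0^Tv(s)\,he^{-hs}\,ds=E\left[\int_0^{\min\{\xi,T\}}h\,v(s)\,ds\right].$$

Summing over the at most $k$ rounds yields

$$E[U]\le E\left[\int_0^\tau h(s)\,v(s)\,ds\right]\le E[b\,\ell(0)],$$

where the last inequality holds by $h\le b$ and Lemma 5. □

We can now prove the main theorem, which contains [3, Theorem 13].

**Theorem 7.** *Let $(P,f)$ be a $\rho$-metric, $w:P\to(0,\infty)$, $1\le k\le n$ and $\delta\in(0,1)$. The output $Y$ of Algorithm 1 satisfies $|Y|=k$ and*

$$E[f(P,Y)]\le4\rho^2(2+\ln k)\,f^*(P,k).\tag{3}$$

*Consequently, with probability at least $1-\delta$,*

$$f(P,Y)\le\frac{4\rho^2}{\delta}(2+\ln k)\,f^*(P,k)\le\frac{8\rho^2}{\delta^2}(1+\ln k)\,f^*(P,k).\tag{4}$$

*If an evaluation of $f$ takes $O(d)$ time, then $Y$ is computed in $O(ndk)$ time.*

**Proof.** The first center in $P_i$ is sampled from $P_i$ with fresh randomness. So Corollary 3, with $Q=P_i$ and $c=c_i$, applies even after conditioning on $L_1,\dots,L_k$ and on the race up to that moment. Summing over $i$,

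$$E[\,b\mid L_1,\dots,L_k]\le4\rho^2f^*(P,k).\tag{5}$$

Since $\ell(0)=\max_iL_i$, the union bound gives

$$E[\ell(0)]\le\int_0^\infty\min\{1,ke^{-z}\}\,dz=1+\ln k.\tag{6}$$

Therefore

$$E[f(P,Y)]\le E[b+U]\le E\big[b\,(1+\ell(0))\big]\le4\rho^2(2+\ln k)\,f^*(P,k),$$

where the second inequality is Lemma 6, and the third follows from (5) and (6). This proves (3), and Markov's inequality gives (4).

For the running time, store $f(p,Y)$ for every $p\in P$. Each round then needs $n$ evaluations of $f$ and $O(n)$ further operations. □

## 5. k-Means with m outliers

For completeness, we derive the coreset guarantee [3, Theorem 15], through which Theorem 7 is applied to outliers. The argument is that of [3] in condensed form, and we claim no novelty for it.

Here all the weights are $1$. A $\rho$-metric is a *$(\rho,\phi,\varepsilon)$-metric*, for $\phi,\varepsilon\geq0$, if

$$f(x,z)-f(y,z)\le\phi f(x,y)+\varepsilon f(x,z)\quad\text{for all }x,y,z\in P.\tag{7}$$

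Given a non-empty $Y\subseteq P$, let $\pi(p)$ be a point of $Y$ that is closest to $p$. The costs of a set $X$ with $m$ outliers, on $P$ and on its projection to $Y$, are

$$F(X)=\min_{Q}\sum_{p\in Q}f(p,X),\qquad G(X)=\min_{Q}\sum_{p\in Q}f(\pi(p),X),$$

where $Q$ ranges over the subsets of $P$ of size $n-m$.

**Theorem 8** (Coreset for $m$ outliers [3]). *Let $(P,f)$ be a $(\rho,\phi,\varepsilon)$-metric, let $1\le k,m\le n$, and suppose that $f(P,Y)\le\alpha f^*(P,k+m)$. Then every set $X\subseteq P$ of $k$ centers satisfies*

$$F(X)\le(1+\varepsilon\rho)\,G(X)+(\phi+\varepsilon\rho)\,\alpha f^*(P,k+m)$$

*and*

$$|F(X)-G(X)|\le\big((\phi+\varepsilon\rho)\alpha+\varepsilon\rho\big)F(X).$$

**Proof.** In (7), let $z$ be the point of $X$ that is closest to $y$, and bound the last term by (1). This gives

$$f(x,X)\le(1+\varepsilon\rho)f(y,X)+(\phi+\varepsilon\rho)f(x,y).$$

Apply this to $p$ and $\pi(p)$ in both orders, sum over $p\in Q$, and minimize over $Q$. With $\eta=(\phi+\varepsilon\rho)\alpha f^*(P,k+m)$, we obtain

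$$F(X)\le(1+\varepsilon\rho)G(X)+\eta,\qquad G(X)\le(1+\varepsilon\rho)F(X)+\eta.$$

The first inequality is the first claim. Together they give $|F(X)-G(X)|\le\varepsilon\rho\min\{F(X),G(X)\}+\eta$. Adding the $m$ outliers of $X$ as centers shows that $f^*(P,k+m)\le F(X)$, and the second claim follows. □

By Theorem 7, running Algorithm 1 with $k+m\le n$ centers gives such a set $Y$, for $\alpha=4\rho^2(2+\ln(k+m))/\delta$, with probability at least $1-\delta$.

## 6. Conclusion

The guarantee of k-means++ for $\rho$-metrics follows from one inequality on pairs of points and from the monotone speed of the longest candle. We did not optimize the constants; sharper ones for powers of a metric appear in [4,6,7]. It would be interesting to know whether the longest candle can shorten those analyses too.
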